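# Schedule Learning Based Dynamic Spectrum Access in Piecewise-Stationary Bernoulli Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—In dynamic spectrum access, a secondary user (SU) must keep sensing poor channels, because any of them may become the best one. With $K$ Bernoulli channels, $V$ stationary segments and $T$ slots, general regret bounds pay for this with a term of order $\sqrt{VT}$ or more, even when the gaps between channels are constant. In this paper, we bound this cost by the description length of the change times. For a single SU that knows $T$, we propose a policy that learns from any weighted family of candidate change schedules. Its regret is of the order of a gap-dependent logarithmic term per segment plus $\sqrt{KT(1+L+N)\ln(KT)}$. Here $L$ is the description length of any schedule in the family, $N$ is the number of changes it misses, and segments are cut at both scheduled and missed changes. No condition on change sizes or segment lengths is needed. For segments of a common unknown length $\tau$, the square-root term is at most of order $\sqrt{KT}\ln(KT)$, whatever $V$ is. If, in addition, each boundary changes some channel by at least a known $\delta$ and $\tau$ is long enough to detect this, a second policy has the regret of Thompson sampling restarted at the true boundaries, plus $O(\sqrt{K\tau\ln(KT)})$ and a term polynomial in $K$, $1/\delta$ and $\ln T$. When $T$ need not be a multiple of $\tau$, these last two square-root terms are necessary up to logarithmic factors.**

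***Index Terms*—Change detection, dynamic spectrum access, multi-armed bandit, Thompson sampling, weighted majority.**

## I. Introduction

Licensed channels are idle for much of the time, and dynamic spectrum access (DSA) lets an unlicensed secondary user (SU) transmit during those periods. An SU that senses one channel per slot faces a multi-armed bandit (MAB) problem whose mean rewards are the idle probabilities. Since primary traffic varies, these probabilities are commonly modeled as piecewise constant.

Ye, Wang and Wang [1] divide the horizon into $V$ segments of a common unknown length $\tau=T/V$. For Thompson sampling (TS) with change detection, their Theorem 1 states that

$$
R(T)\le\sum_{v=1}^V(\tilde R_v+C_v)+\sum_{v=1}^V2\min\Big(\tau,\ \frac{\sqrt{w\ln(2KT^2)}}{2\Delta_v}+\frac{9\tau}{2}\sqrt{\frac2w}\Big)+2V. \tag{1}
$$

Here $\tilde R_v+C_v$ is the logarithmic regret of TS in segment $v$, $w$ is the detection window, and $\Delta_v\le1$ is the size of the $v$-th change. By the arithmetic-geometric mean inequality, the second sum is at least $2V\sqrt\tau=2\sqrt{VT}$ for every $w$.

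This term cannot be removed by a better guarantee for arbitrary change times. In that setting, regret $O(\sqrt{KVT\ln T})$ is attainable without knowing $V$ [2], and $\Omega(\sqrt{VT})$ is unavoidable even with two arms and constant gaps [3]. However, the lower bound chooses a fresh, unpredictable time for every change. In the model of [1], one integer determines all the change times.

In this paper, we show that a single SU with Bernoulli channels can exploit any such structure without being told whether it is present. We make three contributions:

- We propose schedule learning with change detection (SLCD). In its square-root term, $V$ is replaced by the description length of a candidate schedule plus the number of changes that the schedule misses. In the model of [1], this term no longer grows with $V$. The same policy retains the bound of [2] for arbitrary change times.
- For equal segments with detectable changes of a known minimum size, we propose TS with period acquisition (TSPA). It keeps the regret of TS with coefficient one and pays the $\sqrt\tau$ cost once instead of $V$ times.
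- We prove that both square-root terms for equal segments are necessary up to logarithmic factors, when the horizon may end inside a segment.

For example, take $K$ fixed, constant gaps and $V=\tau=\sqrt T$. The bounds of [1] and [2] are of order at least $T^{3/4}$, whereas SLCD has regret $O(\sqrt T\ln T)$. Like (1), our bounds depend on the instance. With gaps of order $\sqrt{K/\tau}$, regret of order $\sqrt{KVT}$ remains necessary even when the boundaries are known.

Section II reviews earlier work and Section III defines the model. Sections IV and V present SLCD and TSPA. Section VI gives the lower bounds, and Section VII concludes. Table I lists the notation.

**TABLE I. List of Main Notations**

| Symbol | Meaning |
|---|---|
| $h,\ \pi(h)$ | a schedule and its prior weight |
| $K,\ T,\ V$ | numbers of channels, slots and segments |
| $L(h)$ | description length $\ln(1/\pi(h))$ |
| $N(h)$ | number of change points outside $h$ |
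| $p_{k,v},\ \varepsilon_{k,v}$ | idle probability and gap of channel $k$ in segment $v$ |
| $r_n$ | confidence radius $\sqrt{\Lambda/n}$ |
| $\Delta_v$ | largest change of an idle probability after segment $v$ |
| $\Lambda$ | $\lceil\ln(2KT^2)\rceil$ |
| $\tau_v$ | length of segment $v$ |

## II. Related Work

For arbitrary change times, discounting and sliding windows are analyzed in [4]. In [5]–[7], a change detector is combined with forced exploration, which gives bounds of order at least $\sqrt{VT}$ under detectability conditions. The delay estimate behind (1) is taken from [5], although the policy of [1] has no forced exploration, so we use (1) only as a benchmark. In [2], eliminated arms are rechecked at random times and scales, which removes the detectability conditions. In [8] and [9], only significant changes or changes of the best arm are counted. Those bounds are incomparable with ours, and they remain of order $\sqrt{VT}$ or more when the best arm changes substantially in every segment. In [10], adaptation to an unknown number of switches is extended to oblivious adversaries.

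Logarithmic regret per segment is known under restrictions on how the means change. In [11], all arms change together. In [12], the means only decrease. In [13], some arm stays safe throughout. In [14], the learner instead receives side observations. Periodic bandits are studied in [15] and [16], where the comparator or the mean rewards repeat. In our model, the means need never repeat, and a change may be confined to a channel that is not being sensed.

Several of our tools are borrowed. An episode of SLCD uses successive elimination [17], the random checks of [2], and nested blocks with priority to the shortest, as in [18]. The weights follow the weighted majority method [19], and priors over change patterns are classical in source coding [20]. Our lower bounds adapt the hidden-window argument of [3] and [4]. The new elements are the restart at a weighted median, the observable charge for restarts, and a delay bound that counts alarms instead of changes.

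## III. System Model

One SU operates on $K\ge2$ channels for $T$ slots and knows $K$ and $T$. In slot $t$, it senses one channel $a_t$ and observes its state $s_{a_t}(t)\in\{0,1\}$, where 1 means idle. The states are independent, and the probabilities $p_k(t)=\mathbb P[s_k(t)=1]$ are unknown and fixed in advance.

### A. Non-Stationary Environment

A slot $t<T$ is a *change point* if $p_k(t+1)\ne p_k(t)$ for some $k$. A *schedule* is a set $h\subseteq\{1,\dots,T\}$ that contains $T$. The SU chooses a family $\mathcal H$ of schedules and positive weights $\pi(h)$ with sum at most one. We write $L(h)=\ln(1/\pi(h))$, and $N(h)$ for the number of change points outside $h$.

Given $h$, cut the horizon after every element of $h$ and after every change point. This gives *segments* $v=1,\dots,V$, with lengths $\tau_v$ and constant probabilities $p_{k,v}$. Adjacent segments may have equal probabilities.

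Let $h_\sigma$ consist of $T$ and the multiples of $\sigma$ below $T$. In the *equal-length model*, all change points lie in $h_\tau$ for an unknown integer $\tau\le T$, and the segments are those of $h_\tau$. Thus $V=\lceil T/\tau\rceil$. The model of [1] is the case in which $\tau$ divides $T$.

### B. Problem Formulation

Fix a best channel $k_v^*$ in each segment. Let $\varepsilon_{k,v}=p_{k_v^*,v}-p_{k,v}$ and $\Delta_v=\max_k|p_{k,v+1}-p_{k,v}|$. The SU aims to minimize

$$
R(T)=\mathbb E\Big[\sum_{t=1}^T\big(\max_kp_k(t)-p_{a_t}(t)\big)\Big]. \tag{2}
$$

We set $\Lambda=\lceil\ln(2KT^2)\rceil$, $r_n=\sqrt{\Lambda/n}$ and $1/0=\infty$. The letter $C$ denotes a universal constant.

## IV. SLCD for Arbitrary Changes

In this section, we impose no condition on the gaps, the sizes of the changes, or their spacing.

### A. Challenges

There are two obstacles to learning a schedule.

- **Unobserved Boundaries**: A small or short-lived change may never be detected, and a detected change is located only roughly. Hence the SU cannot simply compare each schedule with the change points.
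- **Unnecessary Restarts**: The schedule that contains every slot is never contradicted by the data. Schedules must therefore pay for their restarts, at a price that depends on the unknown gaps.

### B. Change Detection Technique

SLCD works in *episodes*, each of which discards all earlier observations. An episode has a first slot $t_0$, a planned last slot $t_1$, and an integer parameter $J\ge0$. Put

$$
\theta=2^{-J},\qquad P=K\Lambda/\theta. \tag{3}
$$

*Alarms.* Let $[l_k,u_k]$ be the intersection of $[0,1]$ with all intervals $[\hat p-r_n,\hat p+r_n]$, where $\hat p$ is the mean of any $n\ge1$ consecutive observations of channel $k$ in the episode. If this intersection becomes empty, an *alarm* ends the episode at once. Write $l=\max_kl_k$ and $u=\max_ku_k$.

*Regular slots.* All channels start *active*. The regular slots are grouped into rounds $n=1,2,\dots$, each of which senses every active channel once. At the end of round $n$, every active channel with

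$$
u_k<l-r_n \tag{4}
$$

is *retired*, and the values $\rho_k=r_n$ and $\bar u_k=u_k$ are stored.

*Probe slots.* For each level $j=0,\dots,J$, divide the slots from $t_0$ onward into consecutive blocks of length $D_j$. When a block begins, it independently receives each label $k\in\{1,\dots,K\}$ with probability $q_j$, and no label with probability $1-Kq_j$, where

$$
D_j=20\Lambda4^j,\qquad q_j=\frac{2^j\theta}{4K}. \tag{5}
$$

Label $k$ is *valid* if $k$ is retired when the block begins and $\rho_k\le2^{1-j}$. Number the slots of the episode from 1. An even slot that lies in a block with a valid label is a *probe slot*, and it senses the label of the shortest such block. All other slots are regular. In particular, each probe slot follows a regular slot.

*Learning cost.* A regular slot of round $n$ costs $r_n$ if $r_n\ge\theta$ and at least two channels are active. Other slots cost nothing. The total cost $c$ of the episode is observable, and

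$$
c\le K\sum_{n\le\Lambda/\theta^2}r_n\le2P. \tag{6}
$$

Two properties hold in any environment until an alarm occurs. First, the intervals are nested, so $l$ never decreases and $u$ never increases. Every retired channel therefore satisfies

$$
u\ge l>\bar u_k+\rho_k. \tag{7}
$$

Hence $u$ is attained by an active channel. Second, if $k$ is active in round $n$, then from the start of that round onward,

$$
u-l_k\le8r_n. \tag{8}
$$

For $n=1$, this holds because $r_1\ge1$. For $n\ge2$, the active intervals have length at most $2r_{n-1}$ after round $n-1$. At that time $u\le l+2r_{n-1}$, and $l_k\ge l-3r_{n-1}$ because $k$ was not retired. Finally, $5r_{n-1}\le8r_n$.

### C. Weighted Majority Based Restart

The SU keeps a weight for each schedule. It plans to restart as soon as half of the weight has predicted a boundary. After an alarm, it penalizes the schedules that predicted none. After a planned restart, it penalizes those that asked for it, in proportion to the learning cost. The episodes are grouped into *stages*, and $\theta$ doubles from one stage to the next.

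---

**Algorithm 1** SLCD

1. Let $J$ be the largest integer $J\ge0$ with $4^JK\Lambda\le T$, or 0 if there is none. Set $t_0=1$ and start a stage with weights $\pi$.
2. Let $t_1\ge t_0$ be the first slot such that the schedules meeting $[t_0,t_1]$ carry at least half of the total weight.
3. Run an episode with parameters $t_0,t_1,J$. Let $f\le t_1$ be its last slot.
4. **If** it raised an alarm, set the *charge* $\kappa=P$ and penalize the schedules disjoint from $[t_0,f-1]$. **Otherwise**, set $\kappa=c/256$ and penalize the schedules meeting $[t_0,t_1]$. A penalty multiplies the weight by $\exp(-\kappa/P)$.
5. **If** $J\ge1$ and the charges of the current stage sum to at least $\theta T$, decrease $J$ by one and start a new stage with weights $\pi$.
6. **If** $f<T$, set $t_0=f+1$ and return to line 2.

---

In both cases of line 4, we have $\kappa\le P$, and the penalized schedules carry at least half of the weight. The running time is polynomial in $K$, $T$ and $|\mathcal H|$.

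### D. Regret Analysis

*Theorem 1:* In every environment, Algorithm 1 satisfies the following bound for all $h\in\mathcal H$ simultaneously, with the segments determined by $h$ as in Section III-A:

$$
R(T)\le\underbrace{C\sum_{v=1}^V\min\Big(\sum_{k\ne k_v^*}\frac{\Lambda}{\varepsilon_{k,v}},\ \sqrt{K\Lambda\tau_v}\Big)}_{(a)}+\underbrace{C\sqrt{K\Lambda T\big(1+L(h)+N(h)\big)}}_{(b)}. \tag{9}
$$

Term (a) is the cost of learning each segment afresh. Term (b) is the additional cost of not knowing the boundaries.

*Corollary 1:* Take $\mathcal H=\{h_1,\dots,h_T\}$, with $\pi(h_T)=1/2$ and $\pi(h_\sigma)=1/(2\sigma(\sigma+1))$ for $\sigma<T$. In the equal-length model,

$$
R(T)\le C\sum_{v=1}^V\sum_{k\ne k_v^*}\frac{\Lambda}{\varepsilon_{k,v}}+C\sqrt{K\Lambda T\ln(2\tau)}. \tag{10}
$$

The same policy has $R(T)\le C\sqrt{K\Lambda VT}$ in every environment with $V-1$ arbitrary change points.

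The first claim is (9) with $h=h_\tau$. The second is (9) with $h=h_T$, followed by the Cauchy–Schwarz inequality.

Larger families cover less regular traffic. For instance, at most $T^{2j}$ schedules consist of $j$ consecutive stretches, each with its own segment length. With a suitable prior, term (b) is $O(\Lambda\sqrt{jKT})$ when the changes follow such a schedule, however many segments there are.

*Proof of Theorem 1:* Fix $h$, write $L=L(h)$ and $N=N(h)$, and put $\theta^*=\sqrt{K\Lambda(1+L+N)/T}$. We may assume $\theta^*<1$, since $R(T)\le T$. Define

$$
G_v=\inf_{x>0}\Big(x\tau_v+\sum_{k\ne k_v^*}\frac{\Lambda}{\max(x,\varepsilon_{k,v})}\Big),\qquad G=\sum_vG_v. \tag{11}
$$

The choices $x\to0$ and $x=\sqrt{K\Lambda/\tau_v}$ show that $G_v$ is at most twice the minimum in (9). Thus it suffices to prove $R(T)=O(G+\theta^*T)$.

Let episode $i$ have length $T_i$, parameters $\theta_i,P_i$, charge $\kappa_i$ and alarm indicator $A_i$. Put

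$$
\Phi=\sum_i\kappa_i,\qquad\Theta=\sum_i\theta_iT_i,\qquad S=\sum_{\text{probe slots }t}\rho_{a_t}.
$$

Note that $\sum_iP_iA_i\le\Phi$.

**Step 1: Concentration.** For each $k$ and $v$, draw in advance a list of $\tau_v$ independent Bernoulli variables with mean $p_{k,v}$. The SU reads the next entry whenever it senses $k$ in segment $v$. This does not change the law of its observations.

The lists contain at most $KT^2$ strings of consecutive entries. By Hoeffding's inequality, with probability at least $1-2KT^2e^{-2\Lambda}\ge1-1/T$, every string of length $n$ has mean within $r_n$ of its expectation. The complementary event adds at most 1 to the regret. From now on we fix lists with this property, so expectations are over the labels only.

A *piece* is the intersection of an episode with a segment. Within a piece we omit $v$ and write $p^*=p_{k^*}$. Once channel $k$ has been sensed $n$ times in the current piece,

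$$
[l_k,u_k]\subseteq[p_k-2r_n,\ p_k+2r_n]. \tag{12}
$$

Moreover, an episode contained in one segment has $p_k\in[l_k,u_k]$ throughout. Such an episode raises no alarm and never retires $k^*$.

**Step 2: Unmarked episodes.** Call an episode *marked* if it contains the last slot of a segment. A marked episode that meets segment $v$ contains the last slot of segment $v$ or of segment $v-1$. So each segment meets at most two marked episodes.

An unmarked episode lies in one segment, and hence $\varepsilon_k\le u-l_k$ for all $k$. By (8), a probe slot has regret at most $8\rho_{a_t}$. A regular slot of round $n$ has regret at most $8r_n$, and zero regret if only one channel is active. The regret of the regular slots is therefore at most

$$
8c+8\theta_iT_i=2048\kappa_i+8\theta_iT_i. \tag{13}
$$

**Step 3: Marked episodes.** Fix a piece. Let $\varepsilon_*=\min_{k\ne k^*}\varepsilon_k$ and $\tilde\varepsilon_k=\max(\varepsilon_k,\varepsilon_*)$. Let $n_t$ count the slots of the piece, up to and including $t$, that have the same channel and the same type (regular or probe) as $t$. Define

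$$
\omega_t=4r_{n_t},\qquad y_t=\omega_t\,\mathbf 1[8\omega_t\ge\tilde\varepsilon_{a_t}].
$$

Set $z_t=p^*-\bar u_{k^*}$ if $k^*$ is retired at the start of slot $t$ and this difference exceeds $\max(\rho_{k^*},\varepsilon_*/4)$. Otherwise set $z_t=0$. Once $z_t$ is positive, it stays constant for the rest of the piece. It is always zero in unmarked episodes. By (7),

$$
p^*-u\le z_t+\varepsilon_*/4\quad\text{whenever }k^*\text{ is retired}. \tag{14}
$$

Consider first a regular slot $t$ of round $n$, with $a=a_t$. We have $n\ge n_t$, so $r_n\le\omega_t/4$. At least $n_t-2$ complete rounds of the piece precede $t$. By (12), every active channel $k$ satisfies, at the start of the slot,

$$
[l_k,u_k]\subseteq[p_k-\omega_t,\ p_k+\omega_t]. \tag{15}
$$

Here we used $2r_{n_t-2}\le\omega_t$ for $n_t\ge3$, and $\omega_t\ge1$ otherwise. Together with (8), this gives

$$
u-3\omega_t\le p_k\le u+\omega_t\quad\text{for all active }k. \tag{16}
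$$

There are three cases.

- If $y_t=\omega_t$, then $\varepsilon_a\le8y_t$ and $r_n\le y_t/4$.
- If $y_t=0$ and $k^*$ is active, all active gaps are at most $4\omega_t$ by (16). A second active channel would force $\tilde\varepsilon_a\le4\omega_t$. So only $k^*$ is active, and the slot has no regret and no learning cost.
- If $y_t=0$ and $k^*$ is retired, then $a\ne k^*$ and $\omega_t<\varepsilon_a/8$. By (14) and (16), $\varepsilon_a\le z_t+\varepsilon_a/4+3\varepsilon_a/8$. Thus $\varepsilon_a\le8z_t/3$ and $r_n\le\varepsilon_a/32\le z_t/12$.

Hence a regular slot has regret at most $8y_t+3z_t$ and learning cost at most $y_t/4+z_t/12$.

Consider next a probe slot $t$ with $a=a_t\ne k^*$. If $y_t=\omega_t$, then again $\varepsilon_a\le8y_t$. Otherwise $\omega_t<\varepsilon_a/8$. Then $n_t\ge2$, so the regular slot $t-1$ belongs to the piece. By (8) and (12),

$$
\varepsilon_a=(p^*-u)+(u-l_a)+(l_a-p_a)\le(p^*-u)+8\rho_a+\varepsilon_a/8. \tag{17}
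$$

If $k^*$ is retired, (14) and (17) give $\varepsilon_a\le2z_t+16\rho_a$. If $k^*$ is active, then (15) at slot $t-1$ and the nesting of the intervals give $p^*-u\le\omega_{t-1}$. When $\omega_{t-1}\le\varepsilon_a/4$, (17) yields $\varepsilon_a\le16\rho_a$. When $\omega_{t-1}>\varepsilon_a/4$, we have $\varepsilon_*\le4\omega_{t-1}$, and also $\varepsilon_{a_{t-1}}\le4\omega_{t-1}$ by (16). Then $y_{t-1}=\omega_{t-1}$ and $\varepsilon_a\le4y_{t-1}$.

Let $Y$, $Z$ and $\Gamma$ be the sums of $y_t$, $z_t$ and the learning cost over all marked episodes. With (13), we have shown that

$$
R(T)\le1+\mathbb E[2048\Phi+8\Theta+12Y+3Z+16S],\qquad\Gamma\le\frac Y4+\frac Z{12}. \tag{18}
$$

To bound $Y$, fix a piece of segment $v$ and $x>0$. Slots with $y_t\le x$ contribute at most $x\tau_v$. Any other slot on channel $k$ has $\omega_t\ge\xi_k$, where $\xi_k=\max(x,\tilde\varepsilon_k)/8$. For each channel and type, these slots contribute at most

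$$
\sum_{n\le16\Lambda/\xi_k^2}4r_n\le\frac{32\Lambda}{\xi_k}=\frac{256\Lambda}{\max(x,\tilde\varepsilon_k)}.
$$

There are two types, and the term for $k^*$ equals that of a second-best channel. So the piece contributes at most $1024G_v$. Since each segment meets at most two marked episodes,

$$
Y\le2048G. \tag{19}
$$

**Step 4: Cost of the probes.** Fix episode $i$ and condition on the past. Consider the level-$j$ blocks that begin during the episode at a time when label $k$ would be valid. Let $M_{j,k}$ be the number of slots of $[t_0,t_1]$ that they cover. Whether a block is counted, and the value of $\rho_k$, are determined before its label is drawn. So the expected contribution of the episode to $S$ is at most $\mathbb E[\sum_{j,k}q_j\rho_kM_{j,k}]$.

We have $M_{j,k}\le T_i+D_JA_i$. Also, $M_{j,k}=0$ unless $k$ is eventually retired and $2^j\le2/\rho_k$. Over these levels, $\sum_jq_j\rho_k\le\theta_i/K$. Since $\theta_iD_J=20\Lambda/\theta_i\le10P_i$, summing over channels and episodes gives

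$$
\mathbb E[S]\le\mathbb E[\Theta]+10\,\mathbb E[\Phi]. \tag{20}
$$

**Step 5: Cost of undetected changes.** Call a level-$j$ block with first slot $t$ *exposed* if all of the following hold:

- the episode is still running at $t$;
- $2^{-j}\le z_t<2^{1-j}$;
- the block lies within $[t_0,t_1]$ and within one segment.

Exposure is determined before the labels at $t$ are drawn. The exposed blocks of an episode are disjoint, because those that begin in the same piece have the same level.

Consider a piece of segment $v$ in which $z_t$ takes a positive value $m\le1$. If $m<\theta$, the piece contributes at most $\theta$ per slot to $Z$. Otherwise $2^{-j}\le m<2^{1-j}$ for some $j\le J$. Among the level-$j$ blocks that meet the slots of the piece with $z_t=m$, all but the first and the last are exposed. Those two blocks contribute at most

$$
m\min(\tau_v,2D_j)\le\min(m\tau_v,\ 160\Lambda/m)\le640G_v.
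$$

For the last inequality, fix $x$ in (11). If $m\le x$, use the first entry of the minimum. Otherwise use the second, with $m\ge\max(x,\varepsilon_*)/4$. Each exposed block contributes at most

$$
mD_j\le40\Lambda2^j=160Pq_j. \tag{21}
$$

Call an exposed block *decisive* if its label is $k^*$ and at most half of its even slots lie in labeled blocks of lower level. For this definition, labels are drawn even after the episode has ended. The lower-level blocks in question are nested in the exposed block, so their labels are independent of its label and of the past. Each slot is covered by a labeled one with probability at most $\sum_{j'<j}Kq_{j'}\le1/4$. By Markov's inequality, an exposed block is decisive with conditional probability at least $q_j/2$.

The label of a decisive block is valid, since $\rho_{k^*}<m<2^{1-j}$. Unless an alarm comes first, $k^*$ is sensed at least $D_j/4=5\Lambda4^j$ times in the block. By (12), its interval then lies strictly above $p^*-2^{-j}\ge\bar u_{k^*}$. The interval also lies in $[0,\bar u_{k^*}]$, so it is empty. Thus an alarm occurs within the block, and no later block of the episode is exposed.

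Episode $i$ therefore has at most $A_i$ decisive blocks. Conditionally on the past at its start, it follows that $\mathbb E[\sum_{\text{exposed}}q_j/2]\le\mathbb E[A_i]$. Combining this with (21),

$$
\mathbb E[Z]\le1280G+\mathbb E[\Theta]+320\,\mathbb E[\Phi]. \tag{22}
$$

**Step 6: Total charge.** For $0\le x\le1$, we have $(1+e^{-x})/2\le e^{-x/4}$. So each episode multiplies the total weight by at most $\exp(-\kappa/(4P))$. Within a stage, the total weight starts at no more than one and is never below the weight of $h$. Hence

$$
\sum_{i\in\text{stage}}\kappa_i\le4PL+4\sum_{i\in\text{stage},\ h\text{ penalized}}\kappa_i. \tag{23}
$$

If $h$ is penalized after an alarm, the episode is not contained in one segment, by Step 1. Since $h$ is disjoint from $[t_0,f-1]$, this interval contains a change point outside $h$. This happens at most $N$ times. If $h$ is penalized without an alarm, the episode is marked, and the charges of all such episodes sum to at most $\Gamma/256$.

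By line 1 of Algorithm 1, the initial $\theta$ is below $2\theta^*$, and $P\le\theta T$ in every stage. A stage with $\theta\le\theta^*$ has $J\ge1$, so its charges sum to at most $\theta T+P\le2\theta T$. These stages contribute at most $4\theta^*T$ in total. Over the stages with $\theta>\theta^*$, the values of $P$ sum to at most $2K\Lambda/\theta^*$. Applying (23) to them gives

$$
\Phi\le12\theta^*T+\Gamma/64. \tag{24}
$$

If there is more than one stage, line 5 shows that the final value of $\theta T$ is at most $2\Phi$. In every case, therefore,

$$
\Theta\le2\theta^*T+2\Phi. \tag{25}
$$

By (18), (19), (22) and (25),

$$
\mathbb E[\Gamma]\le619G+\theta^*T+27\,\mathbb E[\Phi].
$$

Since $\Phi$ is bounded, we may substitute this into (24) and rearrange to obtain $\mathbb E[\Phi]\le17G+21\theta^*T$. By (19), (20), (22) and (25), every term of the regret bound in (18) is now $O(G+\theta^*T)$. ∎

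## V. TSPA for Detectable Changes

In this section, we consider the equal-length model with a known minimum change $\delta\in(0,1]$ and sufficiently long segments. Both kinds of assumption also appear in [1].

### A. Challenges

Under these assumptions, we aim to improve (10) in two ways.

- **Exact Coefficient**: To keep the regret of TS with coefficient one, each segment should contain at most one run of TS, and no run should cross a boundary.
- **One-Time Monitoring**: An error of one slot in $\tau$ becomes an error of $v$ slots at the $v$-th boundary. Monitoring can stop only when $\tau$ is known exactly, although each boundary is located only roughly.

### B. Thompson Sampling with Period Acquisition

Let $b=K\lceil16\Lambda/\delta^2\rceil$. A *snapshot at $x$* senses the channels cyclically in slots $x+1,\dots,x+b$. Two snapshots *differ* if the two empirical means of some channel are more than $\delta/2$ apart.

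A *scan* of a grid $x_0<x_1<\cdots$ takes snapshots at the grid points. It stops after the first one that differs from the snapshot at $x_0$. Each stretch between consecutive snapshots is filled by a fresh run of the policy of Corollary 1, whose horizon is the length of the stretch. TS always starts from uniform priors.

---

**Algorithm 2** TSPA

1. Set $v=1$, $x_0=0$ and $x_{i+1}=x_i+b+\lfloor x_i/16\rfloor$.
2. Scan the grid. When the scan stops at $x_i$, set $\tau^-=x_{i-1}/v$ and $\tau^+=(x_i+b)/v$.
3. **If** $\tau^+-\tau^-\le1$, let $\hat\tau$ be the integer in $(\tau^-,\tau^+)$. Run TS until slot $T$, restarting it after every multiple of $\hat\tau$.
4. **Otherwise**, increase $v$ by one. Set $W_v=v(\tau^+-\tau^-)$ and $x_i=\lfloor v\tau^-\rfloor-b+i(b+\lfloor W_v/8\rfloor)$. Run a fresh TS through slot $x_0$ and return to line 2.

---

The algorithm stops at slot $T$. If an instruction cannot be carried out, it senses channel 1 from then on.

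### C. Regret Analysis

Let $R_v^{\rm TS}(\tau)$ be the expected regret of TS over $\tau$ stationary slots with the probabilities of segment $v$.

*Theorem 2:* In the equal-length model, suppose that $\Delta_v\ge\delta$ for all $v<V$ and that $\tau\ge32b$. Then Algorithm 2 satisfies

$$
R(T)\le\underbrace{\sum_{v=1}^VR_v^{\rm TS}(\tau)}_{(a)}+\underbrace{C\sqrt{K\Lambda\tau}}_{(b)}+\underbrace{Cb\min(b,\ V+\ln\tau)}_{(c)}. \tag{26}
$$

Term (a) is the regret of TS over $V$ full segments with known boundaries. Term (b) is the cost of the initial search, and term (c) is the cost of making the estimate exact. For fixed $K$ and up to logarithms, term (b) is $\sqrt{T/V}$, whereas the second sum in (1) is at least $2\sqrt{VT}$.

Term (a) can be made explicit. For probabilities in $(0,1)$ with a unique best channel, it is proved in [21] that, for every $\epsilon>0$,

$$
R_v^{\rm TS}(\tau)\le(1+\epsilon)\sum_{k\ne k_v^*}\frac{\varepsilon_{k,v}(\ln\tau+\ln\ln\tau)}{d(p_{k,v}\|p_{k_v^*,v})}+C_v(\epsilon).
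$$

Here $d$ is the Bernoulli Kullback–Leibler divergence, and $C_v(\epsilon)$ depends only on $\epsilon$ and the probabilities. Now fix $K$ and $\delta$, let the probability vectors come from a fixed finite set of this kind, and let $\tau\to\infty$ with $\sqrt\tau\le V\le\tau^{O(1)}$. Terms (b) and (c) are then $o(V\ln\tau)$, so

$$
R(T)\le(1+o(1))\sum_{v=1}^V\sum_{k\ne k_v^*}\frac{\varepsilon_{k,v}\ln\tau}{d(p_{k,v}\|p_{k_v^*,v})}. \tag{27}
$$

This is the sum of the Lai–Robbins rates [22] of the segments, with the exact constant.

*Proof of Theorem 2:* Call a snapshot *bad* if it lies in one segment and one of its means errs by at least $\delta/4$. There are at most $T$ possible positions. By Hoeffding's inequality, a bad snapshot occurs with probability at most $2KTe^{-2\Lambda}\le1/T$. The slots after the first bad snapshot thus add at most 1 to the regret. We analyze the run until that snapshot or the end of the horizon. Two snapshots that are not bad do not differ if they lie in the same segment, and they do differ if they lie in adjacent segments.

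We first show that the scans locate the boundaries. Suppose that the initial snapshot of scan $v$ lies in segment $v$, and that $x_{i+1}-x_i\le3\tau/32$ whenever $x_i<v\tau$. The snapshot at the first grid point $x\ge v\tau$ ends before $v\tau+\tau/8$. It lies in segment $v+1$, so the scan stops there at the latest. The snapshot at which the scan stops cannot lie in segment $v$. Hence

$$
x_{i-1}<v\tau<x_i+b<v\tau+\tau/8, \tag{28}
$$

and in particular $\tau\in(\tau^-,\tau^+)$.

Both suppositions hold for $v=1$, since $b\le\tau/32$. That scan gives $W_2\le2(\tau/16+2b)\le\tau/4$. Now let $v\ge2$, and assume that (28) holds for scan $v-1$ and that $W_v\le\tau/4$. The new grid has spacing at most $\tau/16$, and

$$
v\tau-\tau/2\le v\tau-W_v-b-1<x_0<v\tau-b.
$$

So scan $v$ starts after scan $v-1$ has ended, and both suppositions hold. After the scan, $v(\tau^+-\tau^-)\le W_v/8+2b$. Since $(v+1)/v\le3/2$, we get $W_{v+1}\le W_v/4+3b\le\tau/4$. This closes the induction and gives

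$$
W_v\le4^{1-v}\tau+4b. \tag{29}
$$

If scan $v=3b$ is reached, then $W_v\le5b$, because $b\ge\Lambda\ge\ln\tau$. After that scan, $\tau^+-\tau^-\le(5b/8+2b)/(3b)<1$. An open interval of length at most one contains at most one integer, so line 3 selects $\hat\tau=\tau$ whenever it applies. Thus at most $\min(V,3b)$ scans are started.

Next, we bound the regret outside the scans. Each call of a subroutine uses fresh observations on an interval fixed by the past, so its regret bound applies conditionally. By (28) and $x_0<v\tau$, each run of TS lies within a segment, and each segment contains at most one run. Expected regret is nondecreasing in the horizon, which gives term (a).

Last, we bound the regret of the scans. A stretch of $n$ slots between snapshots is shorter than $\tau$, so it contains at most one change. By Corollary 1, it costs $O(\sqrt{K\Lambda n})$.

In scan 1, we have $x_1=b$ and $x_{i+1}\ge17x_i/16$. This scan has $O(\ln\tau)$ snapshots, and the bounds for its stretches form a geometric sum. It costs $O(b\ln\tau+\sqrt{K\Lambda\tau})$.

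For $v\ge2$, the spacing is at least $\max(b,W_v/8)$, so $x_{10}\ge x_0+W_v+2b\ge v\tau$. Scan $v$ therefore has at most 11 snapshots. By (29) and $K\Lambda\le b$, it costs

$$
O\big(b+\sqrt{K\Lambda W_v}\big)=O\big(b+2^{-v}\sqrt{K\Lambda\tau}\big).
$$

Summing over the scans and using $\ln\tau\le b$ gives terms (b) and (c). ∎

## VI. Lower Bounds

In this section, we show that the square-root terms in (10) and (26) are necessary up to logarithms, even if $\tau$ is known within a factor of two. The instances may have a shorter last segment.

*Theorem 3:* There is a universal constant $c_0>0$ such that the following holds for all integers with $2\le K\le\tau_0\le T/4$ and every policy.

1. Some equal-length instance with $\tau\in[\tau_0,2\tau_0]$ has $R(T)\ge c_0(KT/\tau_0+\sqrt{KT})$.
2. Some equal-length instance with $\tau\in[\tau_0,2\tau_0]$ and $\Delta_v=1$ for all $v<V$ has $R(T)\ge c_0\sqrt{K\tau_0}$.

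In both instances, $\varepsilon_{k,v}\ge1/2$ for all $k\ne k_v^*$.

By part 1 and (10), the minimax regret over this class of lengths and gaps is $KV+\sqrt{KT}$, up to a factor $O(\ln T)$.

*Proof of Theorem 3:* We first recall the argument of [3], [4]. Let $p^0=(1/2,0,\dots,0)$, and for $k\ne1$ let $p^k$ be $p^0$ with entry $k$ raised to 1. Take a base instance that equals $p^0$ on $M$ disjoint windows of length $\lambda$.

If its regret is below $(K-1)M/4$, then for some window and some $k\ne1$, the expected number of times that $k$ is sensed in the window is below $1/2$. So with probability at least $1/2$, channel $k$ is not sensed there. This event has the same probability in any instance that agrees with the base instance before the window and equals $p^k$ on it. On this event, the window costs at least $\lambda/2$. Hence one of the two instances has

$$
R(T)\ge\tfrac14\min\big((K-1)M,\ \lambda\big). \tag{30}
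$$

Next, we prove part 1. Let $\tau=\tau_0$. Independently in each segment, let one uniformly chosen channel be always idle and the others always busy. With probability at least $1/2$, the SU misses that channel during the first $\lfloor K/2\rfloor$ slots. Each full segment therefore costs at least $K/6$ on average, so some instance has $R(T)\ge KT/(12\tau_0)$. This suffices when $\tau_0\le\sqrt{KT}$.

When $\tau_0>\sqrt{KT}$, it suffices to obtain order $\sqrt{KT}$. Let $\lambda=\lceil\sqrt{KT}\rceil\le\tau_0$ and $M=\lceil T/(4\lambda)\rceil$. For $0\le i<M$, put

$$
x_i=\tau_0+2\lambda i,\qquad v_i=\lfloor x_i/\tau_0\rfloor,\qquad\sigma_i=\lfloor x_i/v_i\rfloor.
$$

Then $x_i+\lambda\le T$ and $\tau_0\le\sigma_i<2\tau_0$. Since $v_i\le T/\tau_0\le\lambda$, we also have $x_i-\lambda<v_i\sigma_i\le x_i$. The windows $(v_i\sigma_i,v_i\sigma_i+\lambda]$ are therefore disjoint. The base instance equals $p^0$ throughout. The alternative for window $i$ has $\tau=\sigma_i$, equals $p^k$ in segment $v_i+1$, and equals $p^0$ elsewhere. Now (30) gives $R(T)\ge\sqrt{KT}/64$.

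Last, we prove part 2. Let $\lambda=\lceil\sqrt{K\tau_0}\rceil\le\tau_0$ and $M=\lfloor\tau_0/\lambda\rfloor$, and put $\sigma_i=\tau_0+i\lambda$ for $0\le i<M$. Use the windows $(\sigma_i,\sigma_i+\lambda]$, all of which end by slot $2\tau_0$. The base instance has $\tau=2\tau_0$ and alternates between $p^0$ and $p^2$. The alternative for window $i$ has $\tau=\sigma_i$ and alternates between $p^0$ and $p^k$. Both start with $p^0$. Now (30) gives $R(T)\ge\sqrt{K\tau_0}/32$. ∎

## VII. Conclusions

For a single SU with Bernoulli channels and a known horizon, we bounded the cost of unknown change times by their description length. For segments of equal unknown length, SLCD removes $V$ from the square-root term without any detectability condition, and it retains the $O(\sqrt{KVT\ln(KT)})$ guarantee for arbitrary change times. With a known minimum change and sufficiently long equal segments, TSPA pays the square-root cost of one segment only and keeps the regret of TS with coefficient one. We have not optimized the universal constants. The Markovian and multi-SU models of [1] are not covered, and we do not know whether coefficient one is attainable without a minimum change.

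## References

[1] S. Ye, T. Wang, and S. Wang, "Thompson sampling based dynamic spectrum access in non-stationary environments," *IEEE Trans. Cogn. Commun. Netw.*, 2023, doi: 10.1109/TCCN.2023.3237578.

[2] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

[3] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, "Tracking the best expert in non-stationary stochastic environments," in *Proc. NIPS*, 2016.

[4] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[5] Y. Cao, Z. Wen, B. Kveton, and Y. Xie, "Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit," in *Proc. AISTATS*, 2019.

[6] L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *J. Mach. Learn. Res.*, vol. 23, 2022.

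[7] A. Gerogiannis, Y.-H. Huang, S. Bose, and V. V. Veeravalli, "Detection augmented learning in non-stationary bandit environments," arXiv:2610.25782, 2026.

[8] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," in *Proc. COLT*, 2022.

[9] Y. Abbasi-Yadkori, A. György, and N. Lazić, "A new look at dynamic regret for non-stationary stochastic bandits," arXiv:2201.06532, 2022.

[10] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," arXiv:2609.13547, 2026.

[11] S. Mukherjee and O.-A. Maillard, "Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits," arXiv:1905.13159, 2019.

[12] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *Proc. AISTATS*, 2020.

[13] J. Suk, "Adaptive smooth non-stationary bandits," arXiv:2407.08654, 2024.

[14] J. Y. Yu and S. Mannor, "Piecewise-stationary bandit problems with side observations," in *Proc. ICML*, 2009.

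[15] S. Oh, A. M. Appavoo, and S. Gilbert, "Periodic bandits and wireless network selection," in *Proc. ICALP*, 2019.

[16] N. Chen, C. Wang, and L. Wang, "Learning and optimization with seasonal patterns," arXiv:2005.08088, 2020.

[17] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[18] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[19] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, no. 2, 1994.

[20] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[21] E. Kaufmann, N. Korda, and R. Munos, "Thompson sampling: An asymptotically optimal finite-time analysis," in *Proc. ALT*, 2012.

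[22] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, no. 1, 1985.
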